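# Conditional Density Estimation with Nonnegative Weights under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

The re-weighted Nadaraya-Watson (RNW) estimator of a conditional density has nonnegative weights and the bias of a local linear smoother, provided the covariate has a positive continuous density. We show that it can converge arbitrarily more slowly than any power of $n$ when this condition is dropped. We then remove the condition by letting the multiplier move the kernel window. For every distribution of a $d$-dimensional covariate, and at almost every point of that distribution, the new estimator converges at rate $n^{-2/(d+5)}$. It is asymptotically normal after bias centring and studentization where the conditional density is positive. At points of positive continuous design density it has the limit law of the RNW estimator. We assume compactly supported kernels, a twice continuously differentiable conditional density, bounded conditional densities for pairs of responses, and polynomial strong mixing. The mixing exponent must exceed $2$ for one covariate and a larger explicit bound for several.

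*Key Words and Phrases:* $\alpha$-mixing, asymptotic normality, design adaptation, nonnegative weights, singular design.

## 1 Introduction

Consider a strictly stationary process $\{(X_i,Y_i);\ i\ge 0\}$ in $\mathbb R^d\times\mathbb R$, observed at $i=1,\dots,n$. Write $\mu$ for the law of $X_0$, called the design, and $f(y|x)$ for the conditional density of $Y_0$ given $X_0=x$. The function $f(y|x)$ can be smooth however irregular $\mu$ is. We ask whether nonnegative weights can exploit this smoothness with no assumption on $\mu$.

**A motivating example:** In the Old Faithful data of AZZALINI and BOWMAN (1990), some eruptions at night were recorded only as short, medium or long, and were coded as 2, 3 or 4 minutes. If duration is used to predict the next waiting time, the covariate has atoms as well as a continuous part. Directions, shares and functionally related regressors also have no Lebesgue density.

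DE GOOIJER and ZEROM (2003) introduced the RNW estimator of $f(y|x)$, building on HALL, WOLFF and YAO (1999). For $d=1$ and $\alpha$-mixing data they proved asymptotic normality at rate $n^{-1/3}$, with the bias and variance of the local linear estimator of FAN, YAO and TONG (1996). They assume a positive continuous design density. So does the later theory of CATTANEO, CHANDAK, JANSSON and MA (2024), which includes a correction for negativity.

Irregular designs have mostly been studied in regression. BICKEL and LI (2007) treat local polynomials, whose weights have both signs, for designs with a regular density on a manifold. KPOTUFE (2011) treats nearest neighbours for Lipschitz functions. SCHAFGANS and ZINDE-WALSH (2026) obtain limit theory for the Nadaraya-Watson estimator without a design density, but that estimator need not have second order bias (Proposition 1 below). We know of no earlier result that combines nonnegative weights, second order bias, the usual rate and a limit law for an arbitrary design.

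The present paper proves such a result at $\mu$-almost every point, under the kernel, smoothness and mixing conditions of Section 3. For $d=1$ the mixing rate is the polynomial one given by De Gooijer and Zerom for their bandwidth. The estimator has to be modified, and Proposition 1 shows why. The main new tool is a covering inequality, valid for every measure, for balls that contain a given point but need not be centred near it.

Section 2 defines the estimator, Section 3 states its asymptotic properties, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Methods

### 2.1 *Nadaraya-Watson, local linear and RNW*

Let $K$ be a symmetric density, $h=h_n$ a bandwidth, and $K_h(\cdot)=K(\cdot/h)/h$. All estimators considered here have the form

$$\hat f(y|x)=\sum_{i=1}^n w_iK_h(y-Y_i),\qquad \sum_{i=1}^n w_i=1, \tag{1}$$

with weights that depend only on $x$ and the covariates. If the weights are nonnegative, (1) is a probability density in $y$.

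For $d=1$, the Nadaraya-Watson (NW) weights are proportional to $K_h(x-X_i)$. The local linear weights satisfy

$$\sum_{i=1}^n w_i(X_i-x)=0, \tag{2}$$

which removes the first order bias, but they can be negative. The RNW weights are proportional to $\tau_iK_h(x-X_i)$, where

$$\tau_i=n^{-1}\{1+\lambda(X_i-x)K_h(x-X_i)\}^{-1}$$

and $\lambda$ is chosen so that the $\tau_i$ are positive, sum to one and give (2).

This construction depends on the design being regular. If $\mu$ is uniform on a sphere in $\mathbb R^d$, $d\ge2$, then almost surely no nonnegative weights satisfy (2) at a given point of the sphere. There is a difficulty even for $d=1$.

PROPOSITION 1. *Let $d=1$ and $h=n^{-1/6}$. Let $K$ be bounded, vanish outside $[-1,1]$ and be positive at $0$ and $1/2$. There is an i.i.d. sequence with $\mu\{0\}\ge1/2$ and $f(y|u)=(1+uy)/2$ for $|u|,|y|\le1$ with the following property. At $(x,y)=(0,1/2)$, along a subsequence and for some $c>0$,*

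$$P\Big(|\hat f_{NW}-f|\ge \frac{c\,n^{-1/6}}{\log n}\Big)\to1,\qquad \liminf P\Big(|\hat f_{RNW}-f|\ge \frac{c}{\log n}\Big)\ge e^{-1}.$$

Both estimators therefore miss the rate $n^{-1/3}$ on a set of positive design measure.

### 2.2 *Shifted-window estimator*

Let $\kappa:\mathbb R\to[0,1]$ be nonincreasing and Lipschitz, with $\kappa=1$ on $(-\infty,0]$ and $\kappa=0$ on $[1,\infty)$. Let $L$ be the density on $\mathbb R^d$ proportional to $\kappa(|v|^2)$. The Epanechnikov, biweight and triweight kernels are of this form. We place the multiplier inside the kernel:

$$a_\lambda(u)=\kappa\Big(\frac{|u-x|^2-\lambda\cdot(u-x)}{h^2}\Big),\qquad \lambda\in\mathbb R^d .$$

This function vanishes outside the open ball with centre $x+\lambda/2$ and radius $(h^2+|\lambda|^2/4)^{1/2}$. The window can thus move and grow, and it always contains $x$.

Shifting a kernel window to correct its centre of mass is an idea of MAMMEN and MARRON (1997). Truncated quadratic weights occur in the minimax linear estimators of SACKS and YLVISAKER (1978).

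**Definition and computation.** Fix $r>0$ and put $\Psi(t)=\int_t^\infty\kappa$. Let $\hat\lambda$ be the minimizer of smallest norm of

$$F_n(\lambda)=\sum_{i=1}^n\Psi\Big(\frac{|X_i-x|^2-\lambda\cdot(X_i-x)}{h^2}\Big),\qquad|\lambda|\le r .$$

This is a convex, continuously differentiable problem in $d$ variables. The shifted-window estimator $\hat f$ is (1) with

$$w_i=\hat a_i\Big/\sum_{j=1}^n\hat a_j,\qquad \hat a_i=a_{\hat\lambda}(X_i).$$

If all $\hat a_i$ vanish, set $w_i=1/n$.

Since $\nabla F_n(\lambda)=h^{-2}\sum_i a_\lambda(X_i)(X_i-x)$, optimality gives

$$\sum_{i=1}^n\hat a_i\,(X_i-x)\cdot(\lambda-\hat\lambda)\ge0\qquad\text{for all }|\lambda|\le r. \tag{3}$$

In particular (2) holds when $|\hat\lambda|<r$ and some $\hat a_i>0$.

In general, suppose that some $\hat a_i>0$ and put $\bar u=\sum_i w_i(X_i-x)$. Then (3) gives $\hat\lambda\cdot\bar u\le-r|\bar u|$. Every observation with positive weight satisfies $|X_i-x|^2<h^2+\hat\lambda\cdot(X_i-x)$. Averaging these inequalities yields

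$$\sum_{i=1}^n w_i|X_i-x|^2+r\,\Big|\sum_{i=1}^n w_i(X_i-x)\Big|\le h^2 . \tag{4}$$

So the bias is of second order for every configuration of covariates. What has to be shown is that enough observations remain in the window, and that the random choice of window does not disturb the limit law.

## 3 Asymptotic behaviour

Let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $l\ge0$, events $A$ determined by the observations up to time $l$, and events $B$ determined by those from time $l+j$ onwards. Put

$$M_h(x)=\inf_{|\lambda|\le r}\ \mu\{u:\ |u-x|^2-\lambda\cdot(u-x)<h^2\},$$

the mass of the lightest available window. The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following conditions, in which $p$ is a real number in $[0,d]$.

**A.1** $K$ is a bounded symmetric density vanishing outside $[-1,1]$, and $\kappa$ is as in Section 2.2.

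**A.2** A version of $(u,v)\mapsto f(v|u)$ is twice continuously differentiable on a neighbourhood of $\{u:|u-x|\le2r\}\times\{y\}$.

**A.3** The conditional law of $(Y_0,Y_j)$ given $(X_0,X_j)$ has a density bounded by a constant that does not depend on $j\ge1$.

**A.4** $\alpha(j)=O(j^{-\theta})$, where $\theta>2$ if $d=1$, and $\theta>(d+1)(d+5)/2-1$ if $d\ge2$.

**A.5** $\liminf_{h\downarrow0}h^{-p}M_h(x)>0$.

**A.6** $\log h_n/\log n\to-1/(p+5)$.

REMARK 1. Condition A.3 is taken from De Gooijer and Zerom (2003). For $d=1$, A.4 is the polynomial rate that their Remark 1 gives when $nh^6\to c$. No density is assumed for $X_0$ or for $(X_0,X_j)$. Theorem 2 shows that A.5 with $p=d$ holds almost everywhere for every design.

Let $f_h(y|u)=\int K(t)f(y-ht|u)\,dt$, and define

$$\mathrm{Bias}_n=\sum_{i=1}^n w_if_h(y|X_i)-f(y|x),\qquad \hat\sigma^2=\sum_{i=1}^n w_i^2K_h^2(y-Y_i).$$

For $J=K$ or $J=L$, let $k_1(J)=\int v_1^2J(v)\,dv$ and $k_2(J)=\int J^2$.

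Call $x$ *regular* if there is $g(x)\in(0,\infty)$ such that the total variation of $\mu-g(x)\mathrm{Leb}$ on the ball $B(x,\varepsilon)$ is $o(\varepsilon^d)$ as $\varepsilon\to0$. A point at which a design density is continuous and positive is regular. By Lebesgue's differentiation theorem, so is almost every point with respect to the absolutely continuous part of $\mu$.

THEOREM 1. *Suppose that* A.1–A.6 *hold.*

*(i) With probability tending to one, $|\mathrm{Bias}_n|\le Ch^2$. Moreover,*

$$\hat f(y|x)-f(y|x)=\mathrm{Bias}_n+O_p\{(nh^{p+1})^{-1/2}\},\qquad \hat\sigma=O_p\{(nh^{p+1})^{-1/2}\}.$$

*(ii) If $f(y|u)>0$ for $|u-x|\le2r$, then*

$$\{\hat f(y|x)-f(y|x)-\mathrm{Bias}_n\}/\hat\sigma\ \xrightarrow{D}\ \mathcal N(0,1).$$

*(iii) At a regular point,* A.5 *holds automatically with $p=d$. If $x$ is regular, $p=d$ and $nh^{d+5}=O(1)$, then*

$$(nh^{d+1})^{1/2}\Big[\hat f(y|x)-f(y|x)-\frac{h^2}{2}\big\{k_1(L)\Delta_xf(y|x)+k_1(K)\partial_y^2f(y|x)\big\}\Big]\xrightarrow{D}\mathcal N\Big(0,\frac{k_2(L)k_2(K)f(y|x)}{g(x)}\Big).$$

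THEOREM 2. *Let $\mu$ be any Borel probability measure on $\mathbb R^d$.*

*(i) For all $R,t>0$, the set $\{x:\ |x|<R,\ \inf_{0<h\le1}h^{-d}M_h(x)<t\}$ has outer $\mu$-measure at most $2^{d/2}(2R+2r+1)^d\,t$. Hence* A.5 *holds with $p=d$ at $\mu$-almost every $x$.*

*(ii) If $\mathcal M$ is a $p$-dimensional $C^2$ submanifold of $\mathbb R^d$, then* A.5 *holds with this $p$ at $\mu$-almost every $x\in\mathcal M$. At an atom it holds with $p=0$.*

*(iii) If $d=1$, then at $\mu$-almost every $x$,* A.5 *holds for every $p>\limsup_{\varepsilon\downarrow0}\log\mu[x-\varepsilon,x+\varepsilon]/\log\varepsilon$.*

The two theorems together give the main result.

COROLLARY. *Let the design be arbitrary. Suppose that* A.1, A.3 *and* A.4 *hold and that $nh^{d+5}\to c>0$. Then, for $\mu$-almost every $x$ and every $y$ for which* A.2 *holds,*

$$\hat f(y|x)-f(y|x)=O_p(n^{-2/(d+5)}).$$

*The limit in Theorem* 1*(ii) also holds, under the positivity condition stated there.*

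REMARK 2. For $d=1$ and $L=K$, Theorem 1(iii) gives exactly the bias, variance and limit law that De Gooijer and Zerom found for the RNW estimator. The extension to arbitrary designs therefore costs nothing to first order at regular points. By Proposition 1, the Corollary is false for the NW and RNW estimators.

REMARK 3. Under A.5, the choice $h\asymp n^{-1/(p+5)}$ gives the rate $n^{-2/(p+5)}$. This is the usual rate for a twice differentiable conditional density with $p$ regular covariates. Theorem 2(ii) gives it on a manifold, with no condition on how the mass is spread and without knowledge of the manifold. Theorem 2(iii) covers fractal designs on the line, such as the Cantor distribution with any $p\in(\log2/\log3,1]$.

REMARK 4. An exceptional set of points cannot be avoided. Let the $X_i$ be uniform on $[0,1]$ and let $x=0$. Nonnegative weights with $\sum w_iX_i\le Ch^2$ place half their mass on the $O_p(nh^2)$ observations in $[0,2Ch^2]$. Hence $\sum w_i^2$ is at least of order $(nh^2)^{-1}$, compared with $(nh)^{-1}$ at interior points.

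## 4 Concluding remarks

The design density can be removed from the limit theory without giving up nonnegative weights. The price is a window that is allowed to move, a smaller class of kernels, and a statement at almost every point.

Three questions remain. The mixing exponent for $d\ge2$ comes from a union bound, and we do not claim that it is sharp. The faster rates of Remark 3 use a bandwidth that depends on $p$, and we have not analysed a data-driven choice. Finally, we have not determined the best rate for nonnegative weights on fractal designs when $d\ge2$.

## Appendix: Proofs

For a function $\phi$ of $(X,Y)$, write $\phi_i=\phi(X_i,Y_i)$ and

$$\mathbb G_n\phi=\sum_{i=1}^n(\phi_i-E\phi_i),\qquad \Gamma(\phi)=\sum_{j\ge1}|\mathrm{Cov}(\phi_0,\phi_j)|,\qquad V(\phi)=\mathrm{Var}\,\phi_0+2\Gamma(\phi).$$

Then $\mathrm{Var}(\mathbb G_n\phi)\le nV(\phi)$.

Let $\mathcal B(\sigma)$ be the set of measurable $b:\mathbb R^d\to[-1,1]$ that vanish outside $\{|u-x|\le2r\}$ and satisfy $\int b^2d\mu\le\sigma$. The letter $H$ stands for $K((y-Y)/h)$ or its square. Lemmas 1–3 are given at the end.

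### *Proof of Theorem 1*

Take $x=0$ and $h\le r$. For $|\lambda|\le r$, the function $a_\lambda$ vanishes outside $\{|u|\le2r\}$. Because $\kappa$ is monotone and Lipschitz,

$$|a_\lambda-a_{\lambda'}|\le Ch^{-2}|\lambda-\lambda'|,\qquad \{a_\lambda(u)-a_{\lambda'}(u)\}^2\le Ch^{-2}\{a_\lambda(u)-a_{\lambda'}(u)\}\,(\lambda-\lambda')\cdot u . \tag{5}$$

Also, for each $u$, the value $a_\lambda(u)$ is monotone as $\lambda$ moves along a line.

**Step 1: the population window.** Let $\lambda_0$ minimize $F(\lambda)=EF_n(\lambda)/n$ over $|\lambda|\le r$. Put

$$a=a_{\lambda_0},\qquad a_i=a(X_i),\qquad S=\int a^2d\mu,\qquad s^2=nhS .$$

As in (3),

$$\int a(u)\,u\cdot(\lambda-\lambda_0)\,\mu(du)\ge0\qquad\text{for all }|\lambda|\le r. \tag{6}$$

Choose $t_0>0$ with $\kappa(t_0)\ge1/2$. Then $S\ge\frac14M_{h\sqrt{t_0}}(0)$, so A.5 and A.6 give

$$S\ge ch^p,\qquad s\ge c(nh^{p+1})^{1/2}=h^{-2}n^{o(1)}=n^{2/(p+5)+o(1)} . \tag{7}$$

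Let $\eta=\frac14\{1-\max(2,p)/\theta\}$, which is positive by A.4. Both $h^{1-2/\theta}$ and $hS^{-1/\theta}$ are $O(h^{4\eta})$. Hence Lemma 1 yields, for $b\in\mathcal B(S)$,

$$nV(hb)\le Cs^2h^{4\eta},\qquad n\Gamma(bH)\le Cs^2h^{4\eta},\qquad nV(bH)\le Cs^2 . \tag{8}$$

For $b\in\mathcal B(h^\eta S)$ it yields

$$nV(bH)\le Cs^2h^\eta . \tag{9}$$

**Step 2: stability of the weights.** The multiplier $\hat\lambda$ need not be close to $\lambda_0$, but the corresponding weights are close. Put $\delta=\hat\lambda-\lambda_0$. Apply (3) with $\lambda=\lambda_0$ and (6) with $\lambda=\hat\lambda$. This gives

$$\sum_i(\hat a_i-a_i)X_i\cdot\delta\le-\delta\cdot\mathbb G_n\{a(X)X\}.$$

We have $|\delta|\le2r$, and each coordinate of $a(u)u/(2r)$ belongs to $\mathcal B(S)$. By (5), (8) and (7),

$$\sum_i(\hat a_i-a_i)^2=O_p(sh^{2\eta-3})=nS\cdot O_p\Big(\frac{h^{2\eta}}{h^2s}\Big)=o_p(nh^\eta S). \tag{10}$$

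Define

$$\Lambda=\Big\{|\lambda|\le r:\ \int(a_\lambda-a)^2d\mu\le h^\eta S\Big\}.$$

By monotonicity along lines, $\Lambda$ is star-shaped about $\lambda_0$.

Suppose that $\hat\lambda\notin\Lambda$. Then some $\lambda$ on the segment from $\lambda_0$ to $\hat\lambda$ has $\int(a_\lambda-a)^2d\mu=h^\eta S$. For this $\lambda$, Lemma 2 gives

$$\sum_i(\hat a_i-a_i)^2\ge\sum_i\{a_\lambda(X_i)-a_i\}^2=nh^\eta S+o_p(s/h).$$

Since $s/h=nS/s=o(nh^\eta S)$, this is incompatible with (10), except on an event whose probability tends to zero. Thus

$$P(\hat\lambda\in\Lambda)\to1 . \tag{11}$$

**Step 3: parts (i) and (ii).** By (8), $\sum_ia_i^2=nS+o_p(s/h)$. Together with (10) this gives

$$\sum_i\hat a_i\ge\sum_i\hat a_i^2=nS\{1+o_p(1)\}. \tag{12}$$

So (4) applies with probability tending to one. By A.2 and the symmetry of $K$, uniformly for $|u|\le2r$,

$$f_h(y|u)=f(y|0)+\nabla_xf(y|0)\cdot u+O(|u|^2+h^2).$$

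Hence (4) gives $|\mathrm{Bias}_n|\le Ch^2$.

Write $\tilde K=K((y-Y)/h)$, so that $E(\tilde K\,|\,X)=hf_h(y|X)$. Then

$$\hat f(y|0)-f(y|0)-\mathrm{Bias}_n=\frac{N_n}{h\sum_i\hat a_i},\qquad \hat\sigma=\frac{Q_n^{1/2}}{h\sum_i\hat a_i}, \tag{13}$$

where

$$N_n=\sum_i\hat a_i\{\tilde K_i-hf_h(y|X_i)\},\qquad Q_n=\sum_i\hat a_i^2\tilde K_i^2 .$$

For each fixed $\lambda$, the variable $a_\lambda(X)\{\tilde K-hf_h(y|X)\}$ has mean zero. So (11), Lemma 2 and the first bound in (8) give

$$N_n=\mathbb G_n(a\tilde K)+o_p(s). \tag{14}$$

Let $\omega^2=E(a^2\tilde K^2)$, which is at most $ChS$. By (8), $\sum_ia_i^2\tilde K_i^2=n\omega^2+O_p(s)$. By (11) and Lemma 2,

$$\sum_i(\hat a_i-a_i)^2\tilde K_i^2\le Cnh^{1+\eta}S+o_p(s)=o_p(s^2).$$

The triangle inequality in $\mathbb R^n$ now gives

$$Q_n^{1/2}=(n\omega^2)^{1/2}+o_p(s). \tag{15}$$

Thus $N_n$ and $Q_n^{1/2}$ are $O_p(s)$. Part (i) follows from (12), (13) and (7).

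Next we show that, whenever $\omega^2\ge chS$,

$$\mathbb G_n(a\tilde K)/(n\omega^2)^{1/2}\xrightarrow{D}\mathcal N(0,1). \tag{16}$$

We have $\{E(a\tilde K)\}^2\le Ch^2S$, and $\Gamma(a\tilde K)=o(\omega^2)$ by (8). Hence the sum of the $a_i\tilde K_i$ over any set $I$ of indices has variance $|I|\omega^2\{1+o(1)\}$, uniformly in $I$.

We use the usual large and small blocks. By A.4 we can choose

$$1/(1+\theta)<\gamma_2<\gamma_1<2/(p+5).$$

Alternate blocks of lengths $\lfloor n^{\gamma_1}\rfloor$ and $\lfloor n^{\gamma_2}\rfloor$. The small blocks and the incomplete last block contain $o(n)$ indices, so they contribute $o_p(s)$.

By Lemma 3(i), replacing the large blocks by independent copies changes the characteristic function by $O(n^{1-\gamma_1-\theta\gamma_2})=o(1)$. Each centred copy is bounded by $Cn^{\gamma_1}$, which is $o(s)$ by (7). Their variances add up to $n\omega^2\{1+o(1)\}$. Lindeberg's theorem gives (16).

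Under the assumption of part (ii), $\omega^2\ge chS$. So (13)–(16) prove that part.

**Step 4: part (iii).** Let $0$ be regular and write $g=g(0)$. Then

$$h^{-d}\int\varphi(u/h)\,\mu(du)=g\int\varphi+o(1), \tag{17}$$

uniformly over functions $\varphi$ with a common bound and a common bounded support. Every set in the definition of $M_h(0)$ contains a half-ball $\{|u|<h,\ \lambda\cdot u\ge0\}$. So A.5 holds with $p=d$.

Fix $\varepsilon>0$. By (17) and completion of the square, uniformly for $|\ell|=\varepsilon$,

$$h^{-d}\{F(h\ell)-F(0)\}\to g\int\{\Psi(|v|^2-\varepsilon^2/4)-\Psi(|v|^2)\}\,dv>0 .$$

Convexity gives $\lambda_0=o(h)$. Hence $S\sim gh^d\int\kappa^2(|v|^2)\,dv$.

Similarly, uniformly for $|\ell|=\varepsilon$,

$$h^{-d}\int(a_{\lambda_0+h\ell}-a)^2d\mu\to g\int\{\kappa(|v|^2-\ell\cdot v)-\kappa(|v|^2)\}^2dv .$$

The limit depends only on $\varepsilon$. It is positive, because the two functions inside the braces have different integrals.Since $\Lambda$ is star-shaped, (11) now implies $\hat\lambda=o_p(h)$. Therefore (2) holds with probability tending to one, and uniformly in $i$,

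$$\hat a_i=\kappa(|X_i|^2/h^2)+o_p(1)\,\mathbf 1\{|X_i|\le2h\}.$$

For bounded $\varphi$ with bounded support, Lemma 1(i) gives $\mathbb G_n\varphi(X/h)=O_p\{(nh^{d-d/\theta})^{1/2}\}=o_p(nh^d)$. With (17) we obtain

$$\sum_i\hat a_i=nh^dg\int\kappa(|v|^2)\,dv\,\{1+o_p(1)\},\qquad \sum_iw_iX_iX_i^{\top}=h^2\{k_1(L)I_d+o_p(1)\}.$$

A second order Taylor expansion and (2) then give

$$\mathrm{Bias}_n=\tfrac12h^2\{k_1(L)\Delta_xf(y|0)+k_1(K)\partial_y^2f(y|0)\}+o_p(h^2).$$

Finally, $\omega^2=hS\{k_2(K)f(y|0)+o(1)\}$. If $f(y|0)>0$, the stated limit follows from (13), (14) and (16). If $f(y|0)=0$, then (8) gives $\mathbb G_n(a\tilde K)=o_p(s)$, and the limit is degenerate as stated. ∎

### *Proof of Theorem 2*

(i) The argument works for any finite Borel measure. For an open ball $B$ with centre $c_B$ and radius $\rho_B$, put

$$\pi_B(u)=\rho_B^2-|u-c_B|^2,\qquad \delta_B=\{\mu(B)/t\}^{2/d}.$$

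Let $\mathcal F$ be the family of open balls with $|c_B|\le R+r$ and $\rho_B\le1+r$. For $|x|<R$ and $h\le1$, each set in the definition of $M_h(x)$ is a ball in $\mathcal F$ with $\pi_B(x)=h^2$. The set to be estimated is therefore contained in the open set

$$O=\{x:\ |x|<R,\ \pi_B(x)>\delta_B\text{ for some }B\in\mathcal F\}.$$

It suffices to bound $\mu(E)$ for compact $E\subset O$. Choose finitely many balls of $\mathcal F$ such that the sets $\{\pi_B>\delta_B\}$ cover $E$. To each $x\in E$ assign one of these balls, $B(x)$, that maximizes $\pi_B(x)-\delta_B$. The maximum is positive, so $x\in B(x)$.

Select points $x_1,x_2,\dots$ as follows. Among the points of $E$ not covered by the balls already selected, take one for which $\delta_{B(x)}$ is largest. No ball is selected twice, so the procedure stops, and the selected balls $B_i=B(x_i)$ cover $E$. Write $c_i,\pi_i,\delta_i$ for their parameters. Then $\delta_1\ge\delta_2\ge\cdots$.

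Let $i<l$. Since $x_l\notin B_i$, we have

$$\{\pi_l(x_l)-\delta_l\}-\{\pi_i(x_l)-\delta_i\}>\delta_i .$$

By the choice of $B(x_i)$,

$$\{\pi_i(x_i)-\delta_i\}-\{\pi_l(x_i)-\delta_l\}\ge0 .$$

The function $\pi_l-\pi_i$ is affine with gradient $2(c_l-c_i)$. Adding the two inequalities gives

$$2(c_l-c_i)\cdot(x_l-x_i)>\delta_i .$$

Now put $z_i=x_i+c_i$. This is the change of variable of MINTY (1962), and a similar device underlies DUDLEY's (1974) approximation of convex bodies. Since $|v+w|^2\ge4v\cdot w$, we get $|z_l-z_i|^2>2\delta_i$.

The open balls with centres $z_i$ and radii $(\delta_i/2)^{1/2}$ are therefore disjoint. As $\delta_i\le(1+r)^2$, they all lie in the ball of radius $2R+2r+1$ about the origin. Comparing volumes,

$$\mu(E)\le\sum_i\mu(B_i)=t\sum_i\delta_i^{d/2}\le2^{d/2}(2R+2r+1)^d\,t .$$

Letting $t\downarrow0$ and then $R\to\infty$ gives the last assertion of (i).

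(ii) The statement about atoms follows from $M_h(x)\ge\mu\{x\}$, and the case $p=d$ is part (i).

Otherwise, cover $\mathcal M$ by countably many patches which, after a rotation, have the form $\{(v,\gamma(v)):v\in U\}$. Here $U$ is a ball in $\mathbb R^p$, and $\gamma$ has bounded first and second derivatives.

Let $x=(v_0,\gamma(v_0))$, $u=(v,\gamma(v))$ and $|\lambda|\le r$. Taylor's formula gives

$$|u-x|^2-\lambda\cdot(u-x)\le A\{|v-v_0|^2-\lambda'\cdot(v-v_0)\}.$$

Here $\lambda'$ does not depend on $v$, $|\lambda'|\le r'$, and the constants $A$ and $r'$ depend only on the patch and $r$.

Let $\nu$ be the projection to $\mathbb R^p$ of the restriction of $\mu$ to the patch. Then $M_h(x)$ is at least the quantity $M_{h/\sqrt A}(v_0)$ formed with $\nu$ and $r'$. Apply part (i) to $\nu$.

(iii) Each set in the definition of $M_h(x)$ contains $[x,x+h)$ or $(x-h,x]$. Let $I=I_j(x)$ be the half-open dyadic interval of length $2^{-j}$ that contains $x$, and let $3I$ be its union with its two neighbours.

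The dyadic intervals with $\mu(I)<j^{-2}\mu(3I)$ have total mass at most $3j^{-2}$. Within a given $I$, the points $x$ with $\mu(I\cap[x,\infty))<j^{-2}\mu(I)$ form a terminal subinterval of mass at most $j^{-2}\mu(I)$. The same holds with $(-\infty,x]$ in place of $[x,\infty)$.

By the Borel-Cantelli lemma, for $\mu$-almost every $x$ and all large $j$,

$$M_{2^{-j}}(x)\ge j^{-4}\mu[x-2^{-j},x+2^{-j}].$$

Since $M_h(x)$ is nondecreasing in $h$, the claim follows. ∎

### *Proof of Proposition 1*

Let $n_{j+1}=\lceil\exp(n_j^2)\rceil$. Give mass $1/\log n_j$ to the point $h_{n_j}/2$, mass $1/n_j$ to the point $-h_{n_j}/2$, and the remaining mass $m_0$ to $0$. If $n_1$ is large, then $m_0\ge1/2$.

Take $n=n_j$ with $j\to\infty$. The atoms of index below $j$ lie outside the window. With probability tending to one, no atom of index above $j$ is observed. Let $N_0,N_+,N_-$ count the observations at $0,h/2,-h/2$. In probability, $N_0\sim m_0n$ and $N_+\sim n/\log n$. The count $N_-$ is asymptotically Poisson with mean one.

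At $y=1/2$ we have $f_h(y|u)=1/2+u/4$. Put $c_0=K(1/2)/\{2m_0K(0)\}$.

The NW weights are $O_p(1/n)$ uniformly, and $\sum w_iX_i\sim c_0h/\log n$ in probability. Given the covariates, the NW estimator has variance $O_p\{(nh)^{-1}\}$. Its error is therefore $\{1+o_p(1)\}\,c_0h/(4\log n)$.

For the RNW estimator, work on the event $N_-=1$. Observations at $0$ or outside the window have $\tau_i=1/n$. The other $N_++1$ observations thus share the mass $(N_++1)/n$, and (2) divides this mass equally between the two sides of $0$.

The single observation at $-h/2$ therefore has weight $w\sim c_0/\log n$, and all other weights are $O_p(1/n)$ uniformly. With conditional probability $1-O(h)$, its response lies outside $[y-h,y+h]$. In that case $\hat f_{RNW}=(1-w)/2+O_p(h)$, whereas $f(y|0)=1/2$. ∎

### Auxiliary results

LEMMA 1. *Under* A.1–A.4*, for small $h$, $0<\sigma\le1$ and $b\in\mathcal B(\sigma)$,*

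*(i) $V(b)\le C\sigma^{1-1/\theta}$;*

*(ii) $E(bH)^2\le Ch\sigma$ and $\Gamma(bH)\le C(h^{2-2/\theta}\sigma+h^2\sigma^{1-1/\theta})$.*

PROOF: We use the standard bound $|\mathrm{Cov}(\phi_0,\phi'_j)|\le4\alpha(j)\|\phi\|_\infty\|\phi'\|_\infty$ and the elementary estimate

$$\sum_{j\ge1}\min\{\alpha(j),z\}\le Cz^{1-1/\theta},\qquad0\le z\le1 . \tag{18}$$

Each covariance in (i) is at most $\min\{4\alpha(j),\sigma\}$ in absolute value, so (i) follows. The first bound in (ii) follows from A.2.

For the second bound, write $b=\int_0^1b^{(t)}dt$ with $b^{(t)}=\mathrm{sgn}(b)\mathbf 1\{|b|>t\}$. Let $m_t=\mu(|b|>t)$, and let $c_j(t,t')$ be the absolute covariance of $b^{(t)}(X_0)H_0$ and $b^{(t')}(X_j)H_j$.

Then $c_j(t,t')\le C\alpha(j)$. By A.2 and A.3 we also have

$$c_j(t,t')\le Ch^2\big\{P(|b(X_0)|>t,\ |b(X_j)|>t')+m_tm_{t'}\big\}\le Ch^2\big[m_tm_{t'}+\min\{\alpha(j),m_{t\vee t'}\}\big].$$

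Combining the two bounds and using (18),

$$\sum_{j\ge1}c_j(t,t')\le C(h^2m_tm_{t'})^{1-1/\theta}+Ch^2m_{t\vee t'}^{1-1/\theta}.$$

It remains to integrate over $t$ and $t'$. Since $m_t\le\min(1,\sigma/t^2)$ and $\theta>2$, we have $\int_0^1m_t^{1-1/\theta}dt\le C\sigma^{1/2}$. By Jensen's inequality,

$$\int_0^1\!\!\int_0^1m_{t\vee t'}^{1-1/\theta}\,dt\,dt'=\int_0^12t\,m_t^{1-1/\theta}dt\le\Big(\int_0^12t\,m_t\,dt\Big)^{1-1/\theta}\le\sigma^{1-1/\theta}.\qquad∎$$

LEMMA 2. *Assume* A.1–A.6*, and let $a$, $s$ and $\Lambda$ be as in the proof of Theorem* 1*. Let $b_\lambda$ be $a_\lambda-a$ or $(a_\lambda-a)^2$. Let $\chi$ be $H$, $h$ or $hf_h(y|X)$. Then*

$$\sup_{\lambda\in\Lambda}|\mathbb G_n(b_\lambda\chi)|=o_p(s).$$

PROOF: For $\lambda\in\Lambda$ we have $b_\lambda\in\mathcal B(h^\eta S)$. By (8), (9) and the boundedness of $f_h(y|u)$ for $|u|\le2r$,

$$nV(b\chi)\le Cs^2h^\eta\qquad\text{for all }b\in\mathcal B(h^\eta S). \tag{19}$$

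By (5),

$$|\mathbb G_n(b_\lambda\chi)-\mathbb G_n(b_{\lambda'}\chi)|\le Cnh^{-2}|\lambda-\lambda'| . \tag{20}$$

*The case $d=1$.* Here $\Lambda$ is an interval $[\lambda_-,\lambda_+]$. We treat $[\lambda_0,\lambda_+]$, the other half being the same, by the dyadic argument of Rademacher and Menshov.

Divide this interval into $2^j$ equal parts, and let $D_{j,l}$ be the increment of $b_\lambda$ over the $l$th part. For each $u$, the value $b_\lambda(u)$ is monotone on the interval and vanishes at $\lambda_0$. Hence $\sum_l|D_{j,l}|=|b_{\lambda_+}|$.

It follows that $\sum_l\epsilon_lD_{j,l}\in\mathcal B(h^\eta S)$ for all signs $\epsilon_l$. Averaging (19) over independent symmetric signs gives

$$E\max_l|\mathbb G_n(D_{j,l}\chi)|^2\le\sum_lE|\mathbb G_n(D_{j,l}\chi)|^2\le Cs^2h^\eta .$$

Let $J=\lceil2\log_2n\rceil$. At a grid point of level $J$, the function $b_\lambda$ is a sum of at most one increment from each level $0,\dots,J$. The maximum of $|\mathbb G_n(b_\lambda\chi)|$ over this grid therefore has expectation at most $C(J+1)sh^{\eta/2}=o(s)$. Inequality (20) handles the points between grid points.

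*The case $d\ge2$.* Fix a small $\varepsilon>0$ and take an $n^{-1-2\varepsilon}$-net in $\Lambda$ with $O(n^{d(1+2\varepsilon)})$ points. By (20) and (7), passing to the net changes the supremum by $o(s)$.

Put $t=sn^{-\varepsilon}$. By (19), $t^2\ge n^{\varepsilon}\cdot nV(b_\lambda\chi)$ for small $\varepsilon$ and large $n$. By Lemma 3(ii), the probability that the maximum over the net exceeds $4t$ is at most

$$Cn^{d(1+2\varepsilon)}\big\{n^{-q\varepsilon/2}+n\,(sn^{-\varepsilon})^{-1-\theta}\big\}.$$

We have $s\ge n^{2/(d+5)+o(1)}$, and A.4 says that $2(1+\theta)/(d+5)>d+1$. So the bound tends to zero if $\varepsilon$ is small and $q$ is then taken large. ∎

LEMMA 3. *(i)* (VOLKONSKII and ROZANOV, 1959) *Let $Z_1,\dots,Z_m$ be complex random variables of modulus at most one, determined by successive blocks of observations separated by at least $j$ time units. Then*

$$\Big|E\prod_lZ_l-\prod_lEZ_l\Big|\le16(m-1)\alpha(j).$$

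*(ii)* (RIO, 2017, Theorem 6.2, for bounded variables) *Let $|\phi|\le A$ and $\alpha(j)\le Aj^{-\theta}$ for $j\ge1$. For every $q\ge1$ there is a constant $C=C(A,\theta,q)$ such that, for all $t>0$,*

$$P(|\mathbb G_n\phi|\ge4t)\le4\Big\{1+\frac{t^2}{q\,nV(\phi)}\Big\}^{-q/2}+Cn\,t^{-1-\theta}.$$
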